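# Tight Bounds on the Search Depth of Structurally Terminating Policies with Recursive Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

Drexler, Ståhlberg, Fritzsche, and Bonet proved that structurally terminating indexical policies have executions of polynomial length, and they left the extension to modules and calls open. We lift their termination condition to calls by adding a stack to its abstraction. We prove that it still forces polynomial length, even under branching and mutual recursion, and we determine the worst-case degree. Suppose a policy has $F\ge1$ numerical features with at most $N$ values each, and its calls lead to $c\ge1$ abstract states. Then its executions have length $O(N^\delta)$ for $\delta=Fc+\binom F2+1$, and for every $F$ and $c$ some policy attains this exponent. Without calls, the exponent is $F$.

Calls also add expressive power. One module with one numerical feature and $O(b)$ rules solves a class whose tasks with $n$ objects need plans of length $\Theta(n^{2^b})$. No structurally terminating policy without calls solves this class in the feature language of Drexler et al.

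Finally, we let a call declare its net effect on a feature. Executions stay polynomial if the abstraction forgets the value of that feature on entering the callee. One declaration without this restriction can make them exponential.

**Keywords:** Generalized Planning, Indexical Policies, Recursion, Structural Termination

## 1 Introduction

A generalized policy describes, once for a whole class of planning tasks, which transitions lead toward the goal. Drexler et al. [8] use such policies to control a depth-first search. Their guarantees rest on *structural termination*, a condition on how the rules increase and decrease numerical features. They show that it bounds every execution by a polynomial. The search therefore needs only polynomial space, and every class that a policy solves lies in NP.

These policies are *flat*: they omit the modules and call rules of the full language [3]. Extending the depth bound to calls is the next step proposed in [8]. Recursion appears to be an obstacle. The counting argument for flat policies bounds only the height of the stack, and a module that calls itself twice can make exponentially many calls on a stack of linear height.

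We give the abstraction behind structural termination a stack, treat the binding of arguments like the loading of registers, and keep the progress condition unchanged. Our main result is that executions remain polynomial, whatever the pattern of recursion. The reason is that a feature that has gone down and then up has an unknown value in the abstraction. To justify a second recursive call, some feature must therefore move in one direction throughout the first. That feature is a budget shared by the branches of the call tree.

The degree does grow, and we find its exact worst case. With $F\ge1$ numerical features and $c\ge1$ abstract states at which calls begin, the exponent rises from $F$ to $Fc+\binom F2+1$. Since $c$ can be exponential in the number of Boolean features, a small policy can have an exponentially large degree. We give a class that needs such long plans and that one small module solves. No structurally terminating flat policy in the language of [8] solves it, whatever its size, so our bound cannot be obtained by compiling calls away.

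We then ask how much more the termination test can be told. A call rule might declare how a feature changes between the call and the return. Such declarations preserve a polynomial bound if the test knows nothing about the initial value of that feature in the callee. Otherwise, a single declaration allows exponential length.

## 2 Related Work

**Termination of policies.** Structural termination and the Sieve test originate in qualitative numeric planning [11]. Drexler, Ståhlberg, and Bonet [7] adapt them to modes and registers, and Drexler et al. [8] derive the depth bound by showing that no tuple of a mode and feature values repeats. Our Lemma 7 is their argument applied to the stack. Both papers exclude the modules of Bonet, Drexler, and Geffner [3].

**Termination and running time.** Size-change termination [10] certifies recursive programs by comparing the arguments of callers and callees. Colcombet, Daviaud, and Zuleger [5] determine the growth of the longest transition sequences in this abstraction, and Ben-Amram and Vainer [2] prove polynomial bounds for monotonicity constraints. For a recursive program, such results bound the stack height, and the resulting bound on time is exponential in general [2, Section 4]. We bound the entire call tree.

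**Pushdown systems and composition.** Our abstraction is a recursive state machine [1] with labeled edges, so pushdown model checking [4] applies to it. Our lower bound for flat policies uses the composition method of Feferman and Vaught [9], which we work out for transitive closures, distances, and cardinalities.

## 3 Background

We follow [8]. A planning task consists of a domain, $n$ objects, an initial state, and a goal. A class is a set of tasks over one domain.

*Concepts*, *roles*, and *queries* denote unary, binary, and general relations over the objects. They are built from state and goal predicates, named objects, and register contents. Their constructors are the transitive closure of a role and first-order definable operations from description logic and relational algebra [6, 8].

A *Boolean feature* tests a relation for emptiness. A *numerical feature* is an arithmetic expression over cardinalities of relations and distances between two concepts along a role. Its values lie in $\mathbb N\cup\{\infty\}$.

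We write $F$ for the number of numerical features of a policy, and $N$ for a bound on the number of values that each takes on a task. For a fixed policy, $N=O(n^D)$ for a constant $D$ [8].

### 3.1 Flat Policies

A flat policy has finitely many modes, registers, features, and rules. A rule "$m\parallel C\mapsto\cdots\parallel m'$" is *applicable* in mode $m$ if its condition $C$ holds, and it leads to mode $m'$. Conditions test Boolean features and whether numerical features are zero.

*Transition rules* and *do rules* apply an action whose effect on the features is as the rule prescribes. A numerical feature may have to decrease ($\downarrow$) or increase ($\uparrow$), or it may change freely ($?$). Unmentioned features keep their values ($=$). Do rules also constrain the action schema and its arguments. *Load rules* and *choose rules* store an element of a concept in a register, and load rules may also store a pair from a role. They have the effect $?$ on every feature that depends on that register.

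On a task, the rules generate an AND/OR graph. The candidates of a choose rule form an OR branch, and all other branching is AND. The policy *solves* the task if this graph has a finite solution tree whose leaves are goal states. The *scout* follows one child at each AND branch and backtracks over candidates, storing only its current trajectory. The *choice depth* counts the choices with two or more candidates along a trajectory.

The *abstraction* [7] has a vertex for each pair of a mode and a qualitative valuation, which gives the Boolean features and says which numerical features are zero. A rule contributes an edge between any two vertices that are consistent with its modes, condition, and effects. The edge labels each numerical feature with $\downarrow$, $\uparrow$, $=$, or $?$. Sieve repeatedly deletes edges that change a feature in a direction that nothing in their strongly connected component can reverse. The policy is structurally terminating if the graph becomes acyclic.

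## 4 Modules and Structural Termination

We first describe calls, then extend the abstraction to them, and then give an example.

### 4.1 Call Rules

A *modular policy* [3] is a finite set of modules, one of which is the main module. Each has its own modes and rules, an initial mode, and concept or role parameters. A *frame* consists of a mode and values for the registers and parameters. An augmented state is a planning state together with a stack of frames. All modules use one vocabulary, and features are evaluated in the top frame, with unused registers and parameters empty.

A *call rule* "$m\parallel C\mapsto H(E_1,\dots,E_p)\parallel m'$" sets the current mode to $m'$ and pushes a frame for $H$. The new frame has the initial mode of $H$, empty registers, and the current denotations of $E_1,\dots,E_p$ as its parameters. When no rule is applicable, a called module *returns*: its frame is popped. Calls and returns have one outcome each and preserve the planning state. We place no restriction on recursion.

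### 4.2 The Abstraction with a Stack

We keep the vertices and edges of Section 3.1 and add two kinds of edges for each call rule $r$.

- A *call edge* leads from a vertex where $r$ is applicable to the initial mode of the callee. It pushes $r$.
- A *return edge* leads from a vertex without applicable rules to the target mode of $r$. It pops $r$.

Both have the effect $?$ on features that depend on a register, or on a parameter that $r$ does not pass on unchanged. They preserve all other features. A *path* is a sequence of consecutive edges that respects the stack, starting from any vertex and the empty stack.

**Definition 1.** A modular policy is *structurally terminating* if every infinite path has a numerical feature such that infinitely many of its labels differ from $=$ and, from some point on, its labels all lie in $\{\downarrow,=\}$ or all lie in $\{\uparrow,=\}$.

For flat policies, this is acceptance by Sieve. If Sieve accepts, the first edge that it deletes among those recurring on a path supplies the feature. If it rejects, a path that keeps visiting all edges of a remaining cyclic component violates the definition. For modular policies, Definition 1 is a linear temporal property of a pushdown system and is therefore decidable [4].

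An *entry* is a vertex that is the target of a call edge, and $c$ denotes the number of entries. Each module has at most one entry per qualitative valuation.

### 4.3 The Ladder Domain

All our constructions use one STRIPS domain with three independent parts.

- **Ladder.** Tokens stand on linked rungs $0,\dots,L$. The actions *down* and *up* move a token by one rung, and *reset* puts it on rung $L$.
- **Switches.** Each switch can be turned on or off at any time.
- **Counter.** There are $d$ linked bits, initially zero, and a head, initially on the first bit. On a one, *carry* clears the bit and advances the head. On a zero, *set* sets the bit and returns the head to the first bit.

Tokens and switches are named objects. A *tick* is a counter action. Until the last bit is one, exactly one tick is possible, and this bit becomes one after exactly $2^d-1$ ticks.

The task $P(L,b,d)$ has one token on rung $L$, $b$ switches that are all on, and $d$ bits. Its goal is to set the last bit.

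**Example 1.** Let the distance feature $x$ be the rung of the token. Let $b\ge1$ Boolean features read the switches as a binary number $\rho$. The policy $\Pi_b$ has the single module $H$:

$$
\begin{aligned}
m_0&\parallel\{x>0\}\mapsto(\mathit{down},\{x{\downarrow}\})\parallel m_1\\
m_1&\parallel\emptyset\mapsto H\parallel m_2\\
m_2&\parallel\{\rho=0\}\mapsto(\mathit{tick},\emptyset)\parallel m_6\\
m_2&\parallel\{\rho>0\}\mapsto \rho:=\rho-1\parallel m_3\\
m_3&\parallel\emptyset\mapsto(\mathit{reset},\{x?\})\parallel m_4\\
m_4&\parallel\emptyset\mapsto H\parallel m_5\\
m_5&\parallel\emptyset\mapsto \rho:=\rho+1\parallel m_6 .
\end{aligned}
$$

The tick abbreviates two do rules. Each update of $\rho$, with its test, abbreviates $O(b)$ do rules. The module descends the ladder and leaves one frame on the stack for each step. Each of these frames later ticks or restarts the descent with a smaller $\rho$. The stack thus remembers how much work remains while $x$ is being reused. ∎

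## 5 Bounded Search Depth with Calls

Define $\delta(F,0)=F$, $\delta(0,c)=0$, and

$$
\delta(F,c)=Fc+\binom F2+1\qquad\text{for }F,c\ge1 .
$$

**Theorem 1.** *Let $\Pi$ be a structurally terminating modular policy with $F$ numerical features and $c$ entries. On a task where each numerical feature takes at most $N$ values, every trajectory of $\Pi$ has $O(N^{\delta(F,c)})$ transitions. The hidden constant depends only on $\Pi$.*

All proofs are in the appendix. This one cuts an execution at its last visit to an entry. The part before the cut could be repeated forever in the abstraction, so it has a monotone feature, and between the changes of that feature there is one feature less to consider. The part after the cut has one entry less. Each reduction costs a factor that counts the frames waiting on the stack.

The proof needs only a finite abstraction whose labels are true of the transitions. It remains valid if a finer analysis replaces some labels $?$ by others, for example by showing that a call shrinks an argument.

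The consequences drawn in [8] for flat policies carry over.

**Corollary 2.** *Let a structurally terminating modular policy solve a class $\mathcal Q$. Then the scout finds a plan for every solvable task of $\mathcal Q$ in polynomial space, and plan existence for $\mathcal Q$ is in NP. It is in P if the choice depth is bounded by a constant on $\mathcal Q$.*

### 5.1 Tightness

The exponent of Theorem 1 cannot be lowered for any $F,c\ge1$.

**Theorem 3.** *For all $F,c\ge1$, there is a structurally terminating modular policy with $F$ numerical features and $c$ entries that has the following property. For every $N\ge2$, it has a trajectory with at least $(N-1)^{\delta(F,c)}$ transitions on a Ladder task with $N+O(F)$ objects, where each numerical feature takes $N$ values. The policy uses no registers, parameters, or choose rules.*

The term $Fc$ comes from the idea of Example 1, with $F$ tokens serving as the digits of a countdown. The quadratic term arises even with one entry. A callee can report through the switches that it has decreased a high digit. This single decrease entitles every waiting caller to reset the lower digits and recurse again.

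### 5.2 Separation from Flat Policies

The longer executions allow policies to solve more classes. For $b\ge1$, let $\mathcal Q_b$ consist of the tasks $P(L,b,2^b\log_2L)$ where $L\ge2$ is a power of two. For fixed $b$, these tasks have $n=\Theta(L)$ objects, and their shortest plans have $L^{2^b}-1$ actions.

**Theorem 4.** *Let $b\ge1$.*

*(a) The policy $\Pi_b$ is structurally terminating and solves $\mathcal Q_b$.*

*(b) Every structurally terminating flat policy over the features of Section 3 has trajectories of length at most $n(\log n)^{O(1)}$ on $\mathcal Q_b$. It therefore solves only finitely many tasks of $\mathcal Q_b$.*

Part (a) shows that the degree can be exponential in the number of rules, even with one module and one numerical feature. Part (b) is unconditional and allows registers, choose rules, queries, and arithmetic.

## 6 Call Summaries

A do rule states an effect, and it is natural to let a call rule do the same. A *summary* for a numerical feature $f$ is a label $\downarrow$, $\uparrow$, or $=$ on a call rule. It relates the value of $f$ before the call to its value after the return. A return that violates the summary is not admitted.

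The *view* of $f$ on a path is its sequence of labels, except that each outermost completed call with a summary for $f$ is replaced by that summary. A policy with summaries is structurally terminating if Definition 1 holds for the views.

A summary for $f$ is *private* if the call edges of its rule label $f$ with $?$. For example, a caller can use a private summary to track a feature of its own registers across a call.

**Theorem 5.**

*(a) If a policy with summaries is structurally terminating and all its summaries are private, its trajectories have length polynomial in $N$.*

*(b) There is a structurally terminating policy with one module, one feature, and one summary that solves all tasks $P(L,0,L)$, whose shortest plans have $2^L-1$ actions.*

The policy in (b) has the recursion pattern of Towers of Hanoi. Its summary lets the test rely on one value of the feature twice, first inside the callee and again after the return. Size-change analysis does the same for arguments that are passed by value.

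## 7 Conclusions

The polynomial depth bound for structurally terminating policies extends to arbitrary recursion once the abstraction has a stack, and so do polynomial space and membership in NP. With $F,c\ge1$, the worst-case exponent is exactly $Fc+\binom F2+1$. Calls solve classes that flat policies cannot, and private summaries can be added without losing a polynomial bound.

These results concern Definition 1 and its extension in Section 6. Theorem 5(b) shows that a more permissive test can lose the bound. Our exponent is a worst case over policies: we do not compute the degree of a given policy, nor the best exponent under private summaries. For learning, the results suggest keeping the number of entries small along with the choice depth.

## Appendix A: The Upper Bound

Fix a structurally terminating policy whose abstraction has $z$ vertices. Each position of a trajectory has a vertex and a stack height, and each transition follows an edge. We use the following terms for finite segments of a trajectory.

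- The *size* of a segment is its number of positions.
- A segment is *anchored* if its height never falls below its initial height.
- A *loop* is an anchored segment that has at least one transition and ends at the vertex where it starts. It may end at a greater height.
- A numerical feature is *active* in a segment if it has a label $\downarrow$ or $\uparrow$ there.

If the lowest height of a segment is $t$ below its initial height, cutting the first return to each lower height splits it into $t+1$ anchored parts.

**Lemma 6.** *For any loops $\lambda_1,\dots,\lambda_t$ at the same vertex, some numerical feature is active in at least one of them and has its labels on all of them in $\{\downarrow,=\}$, or on all of them in $\{\uparrow,=\}$.*

*Proof.* Every return in an anchored segment matches a call in that segment. Hence $(\lambda_1\cdots\lambda_t)^\omega$ is an infinite path, and Definition 1 supplies the feature. ∎

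We call it a *progress feature* of these loops.

**Lemma 7.** *In a segment with at most $g$ active features, each frame is on top at no more than $zN^g$ positions, and each anchored subsegment ends fewer than $zN^g$ levels above its start.*

*Proof.* Take a set of positions such that the segment between any two is anchored. No two agree on the vertex and on the values of all active features, since they would delimit a loop without a progress feature. The set thus has at most $zN^g$ elements.

The positions at which one frame is on top form such a set. For an anchored subsegment, so do its last positions at each height from its initial to its final height. ∎

**Proof of Theorem 1.** Let $W(g,e)$ be the supremum of the sizes of anchored segments with at most $g$ active features whose calls lead to at most $e$ distinct entries.

Lemma 7 gives $W(g,0)\le zN^g$. With no active feature, a segment uses at most $z$ heights and each frame is on top at most $z$ times, so $W(0,e)\le z^{z+1}$.

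Now let $g,e\ge1$, and put $A=W(g-1,e)$ and $B=W(g,e-1)$. We bound three kinds of segments counted by $W(g,e)$.

*Step 1: loops.* The progress feature $f$ of a loop is monotone on it, so $f$ changes at most $N-1$ times. Cutting these transitions leaves $p\le N$ pieces in which $f$ is inactive.

Let piece $j$ start $s_j$ levels and end $u_j$ levels above its lowest height. It splits into $s_j+1$ anchored parts, each of size at most $A$. Lemma 7, applied to the last part, gives $u_j+1\le zN^{g-1}$.

The loop does not end below its start, and each cut transition adds at most one level. Hence $\sum_js_j\le\sum_ju_j+p-1$. The total number of parts is

$$
\sum_j(s_j+1)\le\sum_j(u_j+1)+N\le(z+1)N^g .
$$

The loop therefore has size at most $(z+1)N^gA$.

*Step 2: segments that start at an entry.* Let an anchored segment start at an entry $w$, and let its calls lead to at most $e-1$ entries other than $w$. Its prefix up to the last visit to $w$ is a loop or a single position. By Lemma 7, this prefix rises by fewer than $zN^g$ levels.

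The remainder thus splits into at most $zN^g$ anchored parts. None contains a call to $w$, so each has size at most $B$. The segment has size at most $(z+1)N^gA+zN^gB$.

*Step 3: all anchored segments.* Go from the first position to the last position with the same height and vertex. This stretch is a loop or a single position. Then go to the next position at that height, or through the end of the segment if there is none. Any positions passed at a greater height belong to one call and form a segment as in Step 2.

Repeat from the position reached. Each round starts at a new vertex, so there are at most $z$ rounds, and

$$
W(g,e)\le 2z(z+1)\,N^g\,\bigl(W(g-1,e)+W(g,e-1)\bigr).
$$

It remains to compare exponents.

- For $e\ge2$, we have $g+\delta(g,e-1)=\delta(g,e)$.
- For $e=1$, we have $g+\delta(g,0)=2g\le\delta(g,1)$, because $\binom g2\ge g-1$.
- For $g\ge2$, we have $g+\delta(g-1,e)=\delta(g,e)-(e-1)$.
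- For $g=1$, we have $1+\delta(0,e)=1\le\delta(1,e)$.

Induction gives $W(g,e)=O(N^{\delta(g,e)})$. Every finite prefix of a trajectory is anchored and so has size at most $W(F,c)$. ∎

**Proof of Corollary 2.** We argue as in [8]. Trajectories have polynomial length by Theorem 1. An augmented state thus has polynomially many frames, each of polynomial size, and its successors can be computed in polynomial time. The scout stores one trajectory, so it halts and uses polynomial space.

At a solved non-goal vertex, all children of an AND branch and some child of an OR branch are solved. By induction on the acyclic graph, the scout finds a plan from every solved vertex. This plan is a certificate of polynomial size. With choice depth at most $k$, the scout follows at most $n^k$ maximal trajectories. ∎

## Appendix B: The Matching Lower Bound

**Proof of Theorem 3.** Let $L=N-1$. The task has tokens $1,\dots,F$ on rung $L$ and $F+1$ switches, all off. Its goal is to turn on the last switch. The feature $x_i$ is one plus the rung of token $i$, so it is always positive. Boolean features read the first $F$ switches, which store a *report* $\rho\in\{0,\dots,F\}$.

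*The policy.* We use three abbreviations for fixed sequences of rules.

- $\mathrm{reset}(i)$ resets tokens $1,\dots,i$, with effects $x_1?,\dots,x_i?$.
- $\mathrm{dec}(i)$ moves token $i$ down, with effect $x_i{\downarrow}$, and then performs $\mathrm{reset}(i-1)$.
- "Call $H$" sets $\rho:=0$ and then applies a call rule whose condition requires $\rho=0$ and all $x_i>0$.

The module $H_1$ either sets $\rho:=0$ and returns, or picks some $i\in\{1,\dots,F\}$ and does the following.

1. Perform $\mathrm{dec}(i)$ and call $H_1$.
2. Let $\ell=\max(i,\rho)$.
3. If $\ell=1$, perform $\mathrm{reset}(1)$ and then $\mathrm{dec}(1)$ any number of times. Otherwise, perform $\mathrm{reset}(\ell-1)$ and call $H_1$.
4. Set $\rho:=\ell$ and return.

For $2\le e\le c$, the module $H_e$ either sets $\rho:=0$ and returns, or picks some $i$ and executes

$$
\mathrm{dec}(i);\quad\text{call }H_e;\quad\mathrm{reset}(F);\quad\text{call }H_{e-1}.
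$$

The main module calls $H_c$ and turns on the last switch. Alternatives are ordinary rules, and $i$ and $\ell$ are kept in the mode. The call conditions fix the qualitative valuation, so there are exactly $c$ entries.

*Termination.* The *level* of a finite path is the largest $j$ for which $x_j$ has a label other than $=$, or zero if there is none. A path is *descending* if it has level $j\ge1$ and all labels of $x_j$ lie in $\{\downarrow,=\}$.

We claim that every completed call of $H_1$ in the abstraction reports at most its level, and is descending if its level is at least two. We use induction on its length. Let its level be $j$.

The report is $\ell$ or zero. In particular, it is zero if a call condition fails in the abstraction and the module returns early. We have $i\le j$, and the first subcall reports at most $j$ by induction, so $\ell\le j$.

The module's own labels $?$ concern $x_1$ and features of index below $i$ or below $\ell$. If $j\ge2$, none concerns $x_j$. Each subcall has level below $j$ or, by induction, is descending at level $j$. This proves the claim.

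It follows that the path from the entry of $H_1$ to the entry of either subcall is descending. For the first subcall, only $\mathrm{dec}(i)$ affects numerical features. For the second, the level is at least $\ell\ge2$, and the preceding argument applies. For $e\ge2$, the path from the entry of $H_e$ to that of its recursive call is also descending.

Consider an infinite path. If some frame is on top infinitely often, the path ends in the repetition of $\mathrm{dec}(1)$, the only cycle among the modes of a module. Then $x_1$ satisfies Definition 1.

Otherwise, infinitely many calls never return. Their module indices do not increase, so they are eventually constant, and the path is eventually a concatenation of descending paths. If $j$ is the largest level that occurs infinitely often among them, $x_j$ satisfies Definition 1.

*Length.* Read tokens $1,\dots,j$ as a number in base $L+1$, with token $1$ least significant. Applying $\mathrm{dec}(i)$ to its lowest nonzero digit subtracts one. Starting with these tokens on top, a countdown can thus open $(L+1)^j-1\ge L^j$ nested calls.

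We show that, when tokens $1,\dots,j$ are on top, $H_1$ has an execution that moves no other token and has at least $T_j$ transitions, where

$$
T_1=L^2,\qquad T_j=L^j\,T_{j-1}.
$$

For $j=1$, let $L$ nested frames perform $\mathrm{dec}(1)$, and let the next call return at once. Each of these frames obtains $\ell=1$ and performs $L$ further decrements.

For $j\ge2$, we define executions $E_t$ that start with token $j$ on rung $t$ and tokens $1,\dots,j-1$ on top. The execution $E_0$ returns at once. In $E_t$ with $t\ge1$, nested frames count down tokens $1,\dots,j-1$. One more frame then performs $\mathrm{dec}(j)$, and its first subcall returns at once.

All these $(L+1)^{j-1}$ frames obtain $\ell=j$, since the report is passed from each to its caller. Each therefore resets tokens $1,\dots,j-1$ and makes a second call. The outermost frame uses it for $E_{t-1}$. The others, at least $L^{j-1}$ of them, use it for an execution with at least $T_{j-1}$ transitions, which leaves token $j$ on rung $t-1$. Hence $E_L$ has at least $L\cdot L^{j-1}T_{j-1}$ transitions.

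Thus $T_F=L^{1+F(F+1)/2}=L^{\delta(F,1)}$. Each further module $H_e$ counts down all $F$ tokens and runs $H_{e-1}$, with all tokens on top, from at least $L^F$ frames. The total is at least $L^{F(c-1)+\delta(F,1)}=L^{\delta(F,c)}$. ∎

## Appendix C: The Separation

**Proof of Theorem 4(a).** The abstraction tracks $\rho$ exactly. By induction on its length, every completed call of $H$ restores $\rho$.

The modes of $H$ form no cycle, so an infinite path has infinitely many calls that never return. From one such call to the next, $\rho$ is unchanged if the next is made in mode $m_1$, and it decreases if the next is made in mode $m_4$. Eventually all are made in $m_1$. From then on, the path alternates between *down* and a call, so $x$ satisfies Definition 1.

The policy is deterministic. Unless the goal is reached first, a call that starts with values $x$ and $\rho$ makes $xL^\rho$ ticks, by induction on $\rho$ and $x$. Initially, $x=L$ and $\rho=2^b-1$, and the goal needs only $L^{2^b}-1$ ticks. ∎

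For part (b), write a state of $P(L,b,d)$ as $(\alpha,\beta)$, where $\alpha$ describes the ladder and the switches, and $\beta$ describes the counter.

**Lemma 8.** *For every numerical feature $f$ of a flat policy, there is a constant $\kappa$ with the following property. On any task $P(L,b,d)$, if $\alpha$ and the register contents are fixed, $f$ takes at most $(d+2)^\kappa$ values as $\beta$ varies.*

*Proof.* Fix the task and the register contents. Let $O_2$ be the set of bits and $O_1$ the set of other objects. Every state or goal atom has all its arguments on one of these two sides.

A *product* is a state-dependent relation $X(\alpha)\times Y(\beta)$, up to a fixed order of columns, where $X$ is a relation over $O_1$ and $Y$ is a relation over $O_2$. A factor without columns is a truth value. We show that every concept, role, and query is a union of boundedly many products, where "bounded" means bounded in terms of the expression alone.

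This holds for predicates, equality, named objects, and register contents. The property is preserved by union, intersection, Cartesian product, and projection. It is also preserved by complement, since the complement of a product with $r$ columns is a union of at most $2^r+1$ products. This covers all first-order constructors.

For transitive closure, write a role as a union of products. Call a product *crossing* if it has one column on each side. Every other product has a truth value as one factor. Distinguish the boundedly many cases for these truth values. Each case is the conjunction of a condition on $\alpha$ and a condition on $\beta$. Within a case, the edges inside $O_1$ depend only on $\alpha$, and those inside $O_2$ only on $\beta$.

A shortest nonempty path between two objects uses each crossing product at most once. Indeed, if it used $(u,v)$ and later $(u',v')$ from the same product, then $(u,v')$ would be a shortcut. There are thus boundedly many sequences of crossing products to consider.

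A path with a given sequence exists exactly when its start reaches the first source set, each target set reaches the next source set, and the last target set reaches its end, all without crossing. Each of these conditions concerns one side only, as does the existence of a path with no crossing. The closure is therefore a bounded union of products.

By inclusion and exclusion, a cardinality is a signed sum of boundedly many terms $|X(\alpha)|\cdot|Y(\beta)|$. Here $|Y(\beta)|\le d^r$ for a bounded $r$.

For a distance, include in the case distinction the truth values that occur in its two concepts. The distance is then the minimum, over sequences of distinct crossing products, of the number of crossings plus the distances between consecutive sets within one side. Each distance within $O_2$ lies in $\{0,\dots,d-1,\infty\}$.

Hence $f$ depends on $\beta$ only through boundedly many quantities, each with polynomially many possible values in $d$. ∎

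**Proof of Theorem 4(b).** Let $M=(d+2)^\kappa$, where $\kappa$ satisfies Lemma 8 for all numerical features of the flat policy. Fix a trajectory, a vertex, and a value of $\alpha$, and mark the positions with this vertex and this $\alpha$. We claim that a segment with at most $g$ active features has at most $M^g$ marked positions.

If it has two or more, the stretch from the first to the last is a loop. Let $f$ be its progress feature, whose existence implies $g\ge1$. Since $f$ has no label $?$ on the loop, no register on which it depends is written there. By Lemma 8, it takes at most $M$ values at the marked positions.

As $f$ is monotone, these positions form at most $M$ consecutive groups of equal value. Between the first and last position of a group, $f$ is inactive. By induction, each group has at most $M^{g-1}$ elements, which proves the claim.

There are $z$ vertices and $(L+1)2^b$ values of $\alpha$. The trajectory thus has at most $z(L+1)2^bM^F$ positions. Since $d=2^b\log_2L$, this is $L(\log L)^{O(1)}$, whereas every plan has at least $L^2-1$ actions. ∎

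## Appendix D: Summaries

**Proof of Theorem 5(a).** A call that is open at the end of a loop never returns in a concatenation of loops. The view of a concatenation is therefore the concatenation of the views, and Lemma 6 holds for views. Views describe true changes of value, so the proof of Lemma 7 applies when we compare the values of all $F$ features.

Put $h=zN^F$. In a finite trajectory, each frame is then on top at most $h$ times, and the stack has at most $h$ frames. The frames form a call tree with at most $h$ levels and at most $h$ children per node.

The *type* of a node is the vertex at its first position, and its feature values are those at that position. Let $S(e)$ be the largest size of a connected set of nodes with at most $e$ types, so that $S(0)=0$.

Take such a set for $e\ge1$, and let $Y$ consist of its nodes that have the type of its root. Make $Y$ a tree by attaching each node to its nearest proper ancestor in $Y$. Removing $Y$ from the set leaves components of size at most $S(e-1)$. Thus, with

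$$
R=h\,\bigl(1+h\,S(e-1)\bigr),
$$

the set has at most $R\,|Y|$ nodes, and each node of $Y$ has at most $R$ children in $Y$.

List $Y$ in order of creation, which is a preorder. An interval of this list is *rooted* if its first node is an ancestor of all the others. We claim that a rooted interval on which at most $g$ numerical features are nonconstant has at most $(NhR)^g$ nodes.

Let the interval be $y_0,\dots,y_t$ with $t\ge1$. The segment $\lambda_i$ from the first position of $y_0$ to that of $y_i$ is a loop. Let $f$ be a common progress feature for the views of $\lambda_1,\dots,\lambda_t$.

The calls that are open at the end of $\lambda_i$ appear in its view with their own labels, so they do not label $f$ with $?$. Since all summaries are private, these calls have no summary for $f$. No summarized call of $\lambda_t$ therefore extends across the end of $\lambda_i$, and the view of $\lambda_i$ is a prefix of the view of $\lambda_t$.

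Consequently, $f$ is monotone and nonconstant on $y_0,\dots,y_t$. In particular, $g\ge1$. Split the interval into at most $N$ intervals on which $f$ is constant.

Any interval of the preorder splits into at most $hR$ rooted intervals, because their roots are its first node and children of proper ancestors of that node. On each resulting interval, at most $g-1$ features are nonconstant. The claim follows by induction.

We obtain $S(e)\le R\,(NhR)^F$. By induction on $e$, each $S(e)$ is bounded by a polynomial in $N$. There are at most $z$ types, so the trajectory has at most $h\,S(z)$ positions. ∎

**Proof of Theorem 5(b).** Let $x$ be the rung of the token, and take the single module $H$:

$$
\begin{aligned}
m_0&\parallel\{x>0\}\mapsto(\mathit{down},\{x{\downarrow}\})\parallel m_1\\
m_1&\parallel\emptyset\mapsto H\ \text{with summary }x{=}\ \parallel m_2\\
m_2&\parallel\emptyset\mapsto(\mathit{tick},\emptyset)\parallel m_3\\
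m_3&\parallel\emptyset\mapsto H\parallel m_4\\
m_4&\parallel\emptyset\mapsto(\mathit{up},\{x{\uparrow}\})\parallel m_5 .
\end{aligned}
$$

Its modes form no cycle, so an infinite path has infinitely many calls that never return. Between two consecutive ones, the view of $x$ contains one $\downarrow$ and otherwise only $=$. The policy is thus structurally terminating.

The policy is deterministic. By induction on $x$, a call restores $x$ and makes $2^x-1$ ticks, unless the goal is reached first. Every return therefore satisfies the summary, and the execution from rung $L$ makes the $2^L-1$ ticks that solve $P(L,0,L)$. ∎
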